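# Optimal Leading Terms in Both Worlds for Episodic MDPs with Aggregate Bandit Feedback and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular Markov decision processes (MDPs) with $L$ layers and unknown transitions, in which only the total loss of each episode is revealed. We give one efficient algorithm with two guarantees. Its expected regret is $O(\sqrt{L|S||A|T}+\Gamma)$ against an adaptive adversary, and $O(\sum_{s,\,a\ne\pi^*(s)}\ln T/\Delta(s,a)+\Gamma)$ in stochastic environments with unique optimal actions. The additive term $\Gamma=L^2|S|^3|A|^2\ln(|S||A|T)$ does not depend on the gaps $\Delta$. The algorithm also tolerates corrupted losses. These bounds improve every term in the main theorem of Ito, Jamieson, Luo, Maiti and Tsuchiya (2025). Our leading terms equal those they obtain for known transitions, where they use two different algorithms. The main tool is an importance-weighted estimator centered at the last observed loss, whose bias telescopes over time.

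## 1 Introduction

Under *aggregate bandit feedback*, a learner in an episodic MDP sees its trajectory and a single number, the loss of the whole episode (Efroni et al., 2021; Cohen et al., 2021). A *best-of-both-worlds* (BOBW) algorithm has regret of order $\sqrt T$ for adversarial losses and polylogarithmic regret for stochastic losses, without being told which case it faces.

Ito et al. (2025) gave the first such algorithm for aggregate feedback and unknown transitions. Their bounds are much weaker than the ones they prove for known transitions. The adversarial bound loses a factor $\sqrt{|S|(L+|A|)}$. In the stochastic bound, each inverse gap is multiplied by a polynomial in $L,|S|,|A|$, and $\ln T$ becomes $\ln^2T$. Levy et al. (2026) have since obtained the optimal dependence on $|S|$ for adversarial losses. Their bound exceeds the lower bound by a factor $L^{5/4}$ and does not adapt to stochastic losses.

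### 1.1 Contribution

We show that the rates for known transitions can be kept in both regimes at once, at the price of a gap-free additive term. Write

$$\iota=|S||A|T,\qquad \Gamma=L^2|S|^3|A|^2\ln\iota,\qquad U=\sum_{s}\sum_{a\ne\pi^*(s)}\frac{\ln T}{\Delta(s,a)}.$$

Theorem 1 gives regret $O(\sqrt{L|S||A|T}+\Gamma)$ in every environment. It gives $O(U+\sqrt{UC}+\Gamma)$ in stochastic environments with corruption level $C$. The assumptions are those of Ito et al. (2025, Theorem 3), whose own additive term is of order $\Gamma\ln\iota$.

**Table 1.** Leading terms under aggregate feedback. Episode losses are scaled to $[0,1]$, and $|S|$ counts the states of all layers. $S^*$ is the set of states reached by an optimal policy.

| Algorithm | Transitions | Stochastic | Adversarial |
|---|---|---|---|
| Ito et al. (2025), Tsallis | known | $U+\frac{L\lvert S\rvert\ln T}{\Delta_{\min}}$ | $\sqrt{L\lvert S\rvert\lvert A\rvert T}$ |
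| Ito et al. (2025), log-barrier | known | $U$ | $\sqrt{L\lvert S\rvert\lvert A\rvert T\ln T}$ |
| Lancewicki and Mansour (2025) | unknown | – | $\tilde O(L\lvert S\rvert\sqrt{\lvert A\rvert T})$ |
| Levy et al. (2026) | unknown | – | $\tilde O(L^{7/4}\sqrt{\lvert S\rvert\lvert A\rvert T})$ |
| Ito et al. (2025), Theorem 3 | unknown | $\sum_{s,a\neq\pi^*(s)}\frac{L^4\lvert S\rvert\ln\iota+\lvert S\rvert\lvert A\rvert\ln^2\iota}{\Delta(s,a)}+\frac{\mathrm{poly}(L,\lvert S\rvert,\lvert A\rvert)\ln^2\iota}{\Delta_{\min}}$ | $\tilde O(\sqrt{(L+\lvert A\rvert)L\lvert S\rvert^2\lvert A\rvert T})$ |
| **This paper** | unknown | $U$ | $\sqrt{L\lvert S\rvert\lvert A\rvert T}$ |
| Lower bound | known | $\sum_{s\in S^*,a\ne\pi^*(s)}\frac{\ln T}{\Delta(s,a)}$ | $\sqrt{L\lvert S\rvert\lvert A\rvert T}$ |

The adversarial lower bound is due to Lancewicki and Mansour (2025). For large $T$ we match it up to an absolute constant.

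The stochastic lower bound is Theorem 2 of Ito et al. (2025). It holds asymptotically for consistent algorithms, with Bernoulli feedback whose means lie in $[3/8,5/8]$. It has the order of $U$ whenever the optimal policy can reach every state. On those instances our whole bound is asymptotically tight once the inverse gaps sum to at least $L^2|S|^3|A|^2$.

Our guarantees are in expectation, whereas those of Lancewicki and Mansour (2025) and Levy et al. (2026) hold with high probability. Because of $\Gamma$, their bounds can also be smaller for small $T$. Appendix A describes the techniques we share with earlier work.

## 2 Problem setup

### 2.1 Episodic Markov decision process

The state set $S$ is partitioned into nonempty layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, so $L\le|S|$. Sums over $s$ omit $s_L$. There are $|A|\ge2$ actions, and the number $T\ge2$ of episodes is known. The unknown kernel $P$ leads from each layer to the next. An *edge* is a triple $e=(s,a,s')\in S_k\times A\times S_{k+1}$, and we write $P(e)=P(s'|s,a)$.

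In episode $t$, the learner picks a policy $\pi_t$. The environment picks $\ell_t:S\times A\to[0,1]$, whose sum along every possible trajectory is at most $1$. Let $\mathcal F_t$ be generated by the earlier episodes, $\pi_t$ and $\ell_t$, and let $\mathbf E_t=\mathbf E[\cdot\mid\mathcal F_t]$. The learner observes its trajectory $(s_k^t,a_k^t)_{k<L}$ and a number $c_t\in[0,1]$. Given $\mathcal F_t$ and the trajectory, $c_t$ has mean $\sum_k\ell_t(s_k^t,a_k^t)$.

Let $q^\pi(s)$ and $q^\pi(s,a)$ be the visitation probabilities of $\pi$, and let $q_t=q^{\pi_t}$. The regret is

$$\mathrm{Reg}_T(\pi)=\mathbf E\sum_{t=1}^T\langle\ell_t,q_t-q^\pi\rangle,\qquad \mathrm{Reg}_T=\max_\pi\mathrm{Reg}_T(\pi).$$

The maximum is attained by a deterministic policy. Let $V_t,Q_t$ be the value functions of $\pi_t$ for $\ell_t$. For deterministic $\pi$, the performance difference identity reads

$$\langle\ell_t,q_t-q^\pi\rangle=\sum_s q^\pi(s)\big(V_t(s)-Q_t(s,\pi(s))\big).\tag{1}$$

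A state is *reachable* if some policy visits it with positive probability. The symbol $\lesssim$ hides absolute constants only.

### 2.2 Regime of environments

In the *adversarial regime*, $\ell_t$ may depend on the past and on $\pi_t$. Let $\pi^*$ be a deterministic policy, let $\Delta(s,a)\in(0,1]$ for $a\ne\pi^*(s)$, and let $C\ge0$. The environment is *$(\pi^*,\Delta,C)$-self-bounding* if

$$\mathrm{Reg}_T(\pi^*)\ge\mathbf E\sum_{t=1}^T\sum_s\sum_{a\ne\pi^*(s)}\Delta(s,a)q_t(s,a)-C.\tag{2}$$

For i.i.d. losses with a unique optimal action at each state, (2) holds with $C=0$ and $\Delta(s,a)=Q^*(s,a)-V^*(s)$. Positive $C$ covers adversarial corruption of such losses (Zimmert and Seldin, 2021; Jin et al., 2021). The smallest gap is denoted by $\Delta_{\min}$.

## 3 Core idea: a loss estimator whose bias telescopes

### 3.1 Review of the approach of Ito et al. (2025)

Their estimator divides the feedback by an upper confidence bound on a visitation probability. The relative error of that bound creates a bias, which their analysis pays for in every episode.

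We also use an inexact denominator, but we first subtract the last feedback observed at the same state-action pair. The bias is then proportional to the expected change of this stored value. These changes telescope for as long as the policy stays within a constant factor. As a result, the learner pays for the error only once per pair and epoch.

### 3.2 Transition estimates and epochs

We use the constants

$$\alpha=1+\tfrac1L,\qquad \Lambda_L=0,\qquad \Lambda_k=\alpha^2\Lambda_{k+1}+10,\qquad \Lambda=\Lambda_0,$$

$$M=300\big(\Lambda+\sqrt{|A|}\big),\qquad K=\lceil100L^2\ln\iota\rceil.$$

Summing the geometric series gives $10\le\Lambda\le32L$. Section 4 specifies policies $\pi_t$ with full support and increasing inverse learning rates $\beta_t(s)$.

**Edges.** An edge is *known* once it has been traversed $K$ times. Suppose that the count of $e=(s,a,s')$ reaches some $j\in\{K,2K,4K,\dots\}$ at the $n$-th visit to $(s,a)$. After that episode we set

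$$\overline P(e)=\frac jn\exp(r_j),\qquad \underline P(e)=\frac jn\exp(-r_j),\qquad r_j=3\sqrt{\frac{\ln\iota}{j}}.\tag{3}$$

The estimates change at no other time.

Let $u_t(s)$ be the sum, over paths of known edges from $s_0$ to $s$, of the product of the $\pi_t$-probabilities and $\overline P$-values along the path. Define $\underline u_t(s)$ and $p_t(s)$ in the same way from $\underline P$ and $P$. The learner computes $u_t$ and $\underline u_t$ by forward recursion. Since $2Lr_j\le0.6<\ln2$, the upper weight of each path is at most twice its lower weight. Hence

$$\epsilon_t(s):=1-\underline u_t(s)/u_t(s)\in[0,\tfrac12],$$

where we set $\epsilon_t(s)=0$ if $u_t(s)=0$.

Let $I_t(s,a)$ indicate that episode $t$ reaches $s$ through known edges and then plays $a$. We call this a *clean visit*. Its conditional probability is $p_t(s)\pi_t(a|s)$.

For the analysis, let $\tau\le T$ be the largest index such that $\underline P\le P\le\overline P$ holds on all known edges in episodes $1,\dots,\tau$. Then $\{t\le\tau\}\in\mathcal F_t$, and for $t\le\tau$,

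$$\underline u_t\le p_t\le u_t\le2p_t\le2q_t\le2.\tag{4}$$

**Epochs.** Define

$$\delta_t=\sum_s\left(\ln\frac{\beta_{t+1}(s)}{\beta_t(s)}+\max_a\left|\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\right|\right).$$

An epoch ends after episode $t$ if an estimate (3) is updated, or if the values $\delta_{t'}$ of its episodes $t'\le t$ sum to more than $\ln2$. The policy and the learning rates are not reset.

Within an epoch the edge estimates are fixed. Consider any sum over paths to $s$ of products of policy probabilities, with fixed nonnegative coefficients. Such a sum is either zero throughout the epoch or positive throughout it. In the second case, its logarithm moves in each step by at most the part of $\delta_t$ that comes from layers before $s$.

Let

$$\mu_t(s,a)=\beta_t(s)u_t(s)\sqrt{\pi_t(a|s)}.$$

A pair is *active* in an epoch if $\mu_t(s,a)\ge4M$ in the epoch's first episode. By the previous paragraph, $\mu_t$ stays within a factor $2$ of its initial value. Thus

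$$\mu_t(s,a)\ge2M\ \text{ for active pairs},\qquad \mu_t(s,a)\le8M\ \text{ for inactive pairs}.\tag{5}$$

### 3.3 Loss estimator and its bias

Let $z_t(s,a)$ be the feedback at the last clean visit to $(s,a)$. That is, $z_1=0$ and $z_{t+1}=z_t+I_t(c_t-z_t)$. Define

$$X_t(s,a)=\begin{cases}\dfrac{I_t(s,a)}{u_t(s)\pi_t(a|s)}&\text{if active},\\[2mm]0&\text{if inactive},\end{cases}\qquad \widehat\ell_t=z_t+X_t\,(c_t-z_t).\tag{6}$$

Let $W_t(s)$ be the expected loss incurred before $s$, given that $s$ is reached through known edges. Set $W_t(s)=0$ if $p_t(s)=0$. As in Lancewicki and Mansour (2025), the quantity to be estimated is

$$J_t(s,a)=W_t(s)+Q_t(s,a).$$

It lies in $[0,1]$ for reachable $s$, and its offset from $Q_t$ does not depend on $a$. By the Markov property,

$$\mathbf E_t[I_t(s,a)c_t]=p_t(s)\pi_t(a|s)J_t(s,a).$$

Let $\sigma_t(s,a)=1$ if the current epoch contains no clean visit to $(s,a)$ before episode $t$, and let $\sigma_t(s,a)=0$ otherwise. Define

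$$b_t(s,a)=\begin{cases}8\epsilon_t(s)\sigma_t(s,a)&\text{if active},\\1&\text{if inactive}.\end{cases}\tag{7}$$

**Lemma 1.** *Fix a reachable state $s$ and an action $a$. Let either $\gamma_t=1$ for all $t$, or $\gamma_t=\pi_t(a|s)$ for all $t$. Then*

$$\Big|\mathbf E\sum_{t\le\tau}\gamma_t\big(J_t(s,a)-\widehat\ell_t(s,a)\big)\Big|\le\mathbf E\sum_{t\le\tau}\gamma_tb_t(s,a).$$

*Proof.* We drop the arguments $s,a$. When the pair is inactive, $|J_t-\widehat\ell_t|=|J_t-z_t|\le1=b_t$.

When the pair is active, $\mathbf E_t[z_{t+1}-z_t]=p_t\pi_t(J_t-z_t)$. Hence

$$\gamma_t\big(J_t-\mathbf E_t\widehat\ell_t\big)=\gamma_t\Big(1-\frac{p_t}{u_t}\Big)(J_t-z_t)=\mathbf E_t\big[v_t(z_{t+1}-z_t)\big],\qquad v_t:=\gamma_t\frac{u_t-p_t}{u_tp_t\pi_t}.$$

We bound the sum of $v_t(z_{t+1}-z_t)$ on each sample path. Take an epoch within $\{1,\dots,\tau\}$ in which the pair is active. If it contains no clean visit, the sum over it is zero. Otherwise, let $t'$ be its first clean visit and $t''$ its last episode. The terms before $t'$ vanish.

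Since $\overline P\ge P$ on known edges, each of $u_t-p_t$, $u_t$ and $p_t$ is a path sum with fixed nonnegative coefficients. Therefore either $v_t=0$ throughout the epoch, or $|\ln(v_{t+1}/v_t)|\le3\delta_t$ for $t'\le t<t''$.

Put $D_t=3\sum_{t'\le j<t}\delta_j$, which is at most $\ln8$ for $t\le t''$. Then

$$v_t\le v_{t'}\exp(D_t),\qquad |v_{t+1}-v_t|\le v_{t'}\big(\exp(D_{t+1})-\exp(D_t)\big).$$

Summation by parts, together with $|z_t-\frac12|\le\frac12$, gives

$$\Big|\sum_{t=t'}^{t''}v_t(z_{t+1}-z_t)\Big|\le\frac12\Big(v_{t'}+v_{t''}+\sum_{t=t'}^{t''-1}|v_{t+1}-v_t|\Big)\le\frac{1+8+7}{2}\,v_{t'}=8v_{t'}.$$

The right side equals the sum of $8v_t\sigma_tI_t$ over the epoch. We add up the epochs and only then take expectations. The claim follows from

$$\mathbf E_t[8v_t\sigma_tI_t]=8\gamma_t\sigma_t(1-p_t/u_t)\le\gamma_tb_t.\qquad\blacksquare$$

The learner makes at most $|S||A|$ clean visits with $\sigma_t=1$ in each epoch. We will show that the expected number of epochs is at most of order $L$ times the leading regret term, plus a gap-free term. A relative accuracy of $1/(L|S||A|)$ therefore suffices in both regimes. This accuracy depends on neither $T$ nor the gaps, so reaching it has only an additive cost.

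## 4 Algorithm and regret bounds

### 4.1 Policy update

Each state runs follow-the-regularized-leader (FTRL) with the Tsallis entropy. For a distribution $x$ on $A$, let

$$h(x)=2\Big(\sum_a\sqrt{x(a)}-1\Big),\qquad \xi(x)=\min_{a^\circ}\sum_{a\ne a^\circ}\sqrt{x(a)}.$$

Then $0\le h\le2\xi\le2\sqrt{|A|}$. Write $\xi_t(s)=\xi(\pi_t(\cdot|s))$. Let $F(Y,\beta)$ be the distribution that minimizes $\langle Y,x\rangle-\beta h(x)$. We set

$$\pi_t(\cdot|s)=F\Big(\sum_{j<t}y_j(s,\cdot),\ \beta_t(s)\Big),\qquad y_t=\widehat\ell_t-\widehat g_t,\tag{8}$$

$$\beta_1(s)=M^2,\qquad\beta_{t+1}(s)=\beta_t(s)+\rho_t(s),\qquad\rho_t(s)=\frac1{\max\{M,\ \beta_t(s)u_t(s)\}}.\tag{9}$$

### 4.2 Bonus

The term $\widehat g_t$ estimates a bonus that steers the learner towards states whose local regret is large. We accumulate this bonus along the observed trajectory. It therefore passes through unknown edges with their true probabilities, and no confidence interval is needed for them.

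For $s\in S_k$, define

$$\zeta_t(s,a)=\begin{cases}0&\text{if active and }\epsilon_t(s)+M/\mu_t(s,a)\le\frac1{2L},\\ \epsilon_t(s)+M/\mu_t(s,a)&\text{for the other active pairs},\\ 1&\text{if inactive},\end{cases}$$

and let $m_t(s,a)=\Lambda_k\mathbb I[\zeta_t(s,a)>0]$. By (5), $\zeta_t\in[0,1]$.

Starting from $B_{t,L}=0$, compute for $k=L-1,\dots,0$

$$\begin{aligned}g_{t,k}&=b_t+B_{t,k+1},\\ B_{t,k}&=\alpha^2\big(g_{t,k}+\zeta_t\,(\Lambda_k-g_{t,k})\big)+b_t+\mathbb I[\zeta_t>0]+300\rho_t\xi_t.\end{aligned}\tag{10}$$

Here $b_t,\zeta_t$ are evaluated at $(s_k^t,a_k^t)$, and $\rho_t,\xi_t$ at $s_k^t$. Finally, for $s\in S_k$,

$$\widehat g_t(s,a)=\alpha\Big(m_t(s,a)+X_t(s,a)\big(g_{t,k}-m_t(s,a)\big)\Big).\tag{11}$$

### 4.3 Main result

**Algorithm 1.** Initially all edges are unknown, and episode $1$ opens an epoch. For $t=1,\dots,T$:

1. Compute $u_t,\underline u_t,\epsilon_t,\mu_t,\rho_t,\xi_t$. If $t$ opens an epoch, determine the active pairs. Compute $b_t,\zeta_t,m_t$.
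2. Execute $\pi_t$, and observe the trajectory and $c_t$.
3. Form $\widehat\ell_t$ by (6) and $\widehat g_t$ by (10) and (11).
4. Compute $z_{t+1}$, $\beta_{t+1}$ and $\pi_{t+1}$. Update the counts and the estimates (3), and test whether the epoch ends.

Each episode takes $O(|S|^2|A|)$ arithmetic operations and the solution of one monotone scalar equation per state.

**Theorem 1.** *In every environment, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\lesssim\sqrt{L|S||A|T}+\Gamma.\tag{12}$$

*It also satisfies, for every deterministic policy $\pi^*$,*

$$\mathrm{Reg}_T\lesssim\sum_s\sum_{a\ne\pi^*(s)}\sqrt{\ln T\cdot\mathbf E\sum_{t=1}^Tq_t(s,a)}+\Gamma.\tag{13}$$

*In particular, under condition (2),*

$$\mathrm{Reg}_T\lesssim U+\sqrt{UC}+\Gamma.\tag{14}$$

The algorithm is given none of $P$, $\pi^*$, $\Delta$ and $C$. Appendices B and C contain the proof.

## 5 Conclusion

Under aggregate feedback, a single algorithm attains the minimax rate and the sum of inverse gaps without knowing the transitions, up to the additive term $\Gamma$. We do not know the smallest possible order of this term. Two other questions remain open here. One is how to handle ties between optimal actions. The other is whether states that the optimal policy never reaches must contribute to the stochastic bound.

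## A Additional related work

**BOBW algorithms with per-step feedback.** Jin et al. (2021), Dann et al. (2023) and Li et al. (2026) treat unknown transitions when individual losses are observed. Their stochastic bounds contain $\ln^2T$ and polynomial multiples of $1/\Delta_{\min}$. For purely stochastic losses and unique optimal actions, Xu et al. (2021) avoid the $|S|/\Delta_{\min}$ term.

Our statewise Tsallis learners, with learning rates driven by inverse visitation probabilities, follow Dann et al. (2023). Recursion (10) is a sampled and capped form of the dilated bonus of Luo et al. (2021). The step from (13) to (14) is the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021).

**Adversarial losses with unknown transitions.** With per-step feedback, Kulkarni et al. (2026) obtained the optimal dependence on $|S|$. Li and Tsuchiya (2026) and Zhang (2026) obtained the minimax rate up to logarithms.

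Several devices in Section 3.2 appear in Li and Tsuchiya (2026). They estimate an edge after a fixed number of traversals, truncate trajectories at unestimated edges, and charge model error to the occasions on which the policy has drifted by a constant factor. They also observe that a fixed relative accuracy suffices. They correct the importance weights by resampling from later episodes, which we do not need. Levy et al. (2026) use inactive states and place optimism inside sampled returns, as our bonus does.

**Centering at the last observation.** Estimators of the form (6), with exact sampling probabilities, are used for variance reduction in SAGA (Defazio et al., 2014) and for path-length bounds by Wei and Luo (2018). Lemma 1 uses this form to cancel errors in the sampling probabilities. We know of no earlier use for that purpose in online MDPs.

## B Auxiliary lemmas

### B.1 Lemmas for FTRL

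**Lemma 2.** *Let $x=F(Y,\beta)$ and $x'=F(Y+y,\beta)$, where $\sum_a\sqrt{x(a)}\,|y(a)|\le\beta/10$. Then $x'\le2x$, and for every $\kappa\in\mathbb R$,*

$$\max_a\Big|\ln\frac{x'(a)}{x(a)}\Big|\le\frac6\beta\sum_a\sqrt{x(a)}\,|y(a)-\kappa|,\qquad\langle x-x',y\rangle\le\frac6\beta\sum_ax(a)^{3/2}(y(a)-\kappa)^2.$$

*Moreover, for all $Y$, $\beta$ and $a$, the derivative of $\ln F(Y,\beta)(a)$ with respect to $\ln\beta$ lies in $[-2\sqrt{|A|},2]$.*

*Proof.* The optimality conditions give $F(Y,\beta)(a)=\beta^2/(Y(a)-\lambda)^2$, where $\lambda<\min_aY(a)$ normalizes the distribution. Let $x_\theta=F(Y+\theta y,\beta)$ and $Z_\theta=\sum_ax_\theta(a)^{3/2}$. Differentiating, and using $\sum_ax_\theta(a)=1$, we get

$$\frac{d}{d\theta}\ln x_\theta(a)=-\frac2\beta\sqrt{x_\theta(a)}\,\big(y(a)-\bar y_\theta\big),\qquad\bar y_\theta=\frac1{Z_\theta}\sum_{a'}x_\theta(a')^{3/2}y(a').$$

Since $\sqrt{x_\theta(a)}\,x_\theta(a')\le Z_\theta$, the absolute value of this derivative is at most

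$$\frac4\beta\sum_{a'}\sqrt{x_\theta(a')}\,|y(a')-\kappa|.$$

Take $\kappa=0$. As long as $x_\theta\le2x$, this bound is at most $4\sqrt2/10<\ln2$. By continuity, $x_\theta\le2x$ for all $\theta\in[0,1]$. Integrating with general $\kappa$ gives the first inequality. The second follows by integrating

$$-\frac d{d\theta}\langle x_\theta,y\rangle=\frac2\beta\sum_ax_\theta(a)^{3/2}(y(a)-\bar y_\theta)^2\le\frac2\beta\sum_ax_\theta(a)^{3/2}(y(a)-\kappa)^2.$$

The derivative with respect to $\ln\beta$ equals $2-2\sqrt{x(a)}/Z_0$, and $Z_0\ge|A|^{-1/2}$. ∎

**Lemma 3.** *Fix a state and drop it from the notation. Let $Y_t=\sum_{j\le t}y_j$ and $\pi_t'=F(Y_t,\beta_t)$. For every $n\le T$ and every action $a^*$,*

$$\sum_{t\le n}\big(\langle\pi_t,y_t\rangle-y_t(a^*)\big)\le2M^2\sqrt{|A|}+\sum_{t\le n}\big(\langle\pi_t-\pi_t',y_t\rangle+\rho_th(\pi_{t+1})\big).$$

*Proof.* Let $\Phi(Y,\beta)=\min_x\{\langle Y,x\rangle-\beta h(x)\}$. Evaluating the objectives at $\pi'_t$ and at $\pi_{t+1}$ gives

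$$\langle\pi'_t,y_t\rangle\le\Phi(Y_t,\beta_t)-\Phi(Y_{t-1},\beta_t),\qquad\Phi(Y_t,\beta_t)\le\Phi(Y_t,\beta_{t+1})+\rho_th(\pi_{t+1}).$$

Sum over $t$, and use $\Phi(Y_n,\beta_{n+1})\le Y_n(a^*)$ and $-\Phi(0,\beta_1)\le2M^2\sqrt{|A|}$. ∎

### B.2 Lemmas for the transition estimates

**Lemma 4.** $\Pr[\tau<T]\le1/T$.

*Proof.* For each pair $(s,a)$, draw the successive next states in advance, independently from $P(\cdot|s,a)$. Fix an edge $e=(s,a,s')$ with $P(e)>0$ and an integer $j\in[K,T]$. Let $n$ be the index of the $j$-th draw equal to $s'$.

If $nP(e)<j\exp(-r_j)$, the first $\lfloor j\exp(-r_j)/P(e)\rfloor$ draws contain at least $j$ successes. If $nP(e)>j\exp(r_j)$, the first $\lceil j\exp(r_j)/P(e)\rceil$ draws contain at most $j$ successes.

For a binomial variable of mean $j\exp(x)$, the Chernoff bound on the tail at $j$ is $\exp(-j(\exp(x)-1-x))$. This bound decreases as $x$ moves away from $0$. Also, $\exp(x)-1-x\ge x^2/3$ for $|x|\le1$. So each of the two events has probability at most $\exp(-jr_j^2/3)=\iota^{-3}$. A union bound gives $2|S|^2|A|T\iota^{-3}\le1/T$. ∎

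**Lemma 5.** *For every $x>0$,*

$$\mathbf E\sum_{t\le\tau}\sum_sp_t(s)\big(\epsilon_t(s)-x\big)_+\le\frac{144L|S|^2|A|\ln\iota}{x}.$$

*Proof.* Let $x_k=x(|S_k|+|S_{k+1}|)/(2|S|)$, so that $\sum_{k<L}x_k\le x$. For a known edge $e$ leaving layer $k$, with current radius $r_j$, put $\phi_t(e)=(2r_j-x_k)_+$. For unknown edges put $\phi_t(e)=0$.

The lower weight of a path $\omega$ is its upper weight times $\exp(-2\sum r_j)$, where the sum runs over its edges. Moreover,

$$1-\exp\Big(-2\sum r_j\Big)-x\le\sum_{e\in\omega}\phi_t(e).$$

For $t\le\tau$, the upper weight of $\omega$ is at most twice its probability. Hence

$$p_t(s)(\epsilon_t(s)-x)_+\le\big(u_t(s)-\underline u_t(s)-xu_t(s)\big)_+\le2\sum_{\omega:s_0\to s}\Pr[\omega\mid\mathcal F_t]\sum_{e\in\omega}\phi_t(e).$$

Summing over the $L$ layers, the left side of the lemma is at most $2L$ times the expected sum of $\phi_t(e)$ over all edge traversals.

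A known edge that has been traversed $i$ times has $j\ge i/2$, so $2r_j\le\sqrt{72\ln\iota/i}$. An edge leaving layer $k$ therefore contributes at most

$$\int_0^\infty\Big(\sqrt{72\ln\iota/v}-x_k\Big)_+dv=\frac{72\ln\iota}{x_k}.$$

Finally, $4|S_k||S_{k+1}|\le(|S_k|+|S_{k+1}|)^2$ gives $\sum_k|S_k||A||S_{k+1}|/x_k\le|S|^2|A|/x$. ∎

## C Analysis of Algorithm 1

We omit the arguments $t,s,a$ where they are fixed. The regret will be bounded in terms of

$$R=\mathbf E\sum_{t\le\tau}\sum_s\frac{\xi_t(s)}{\beta_t(s)}.$$

### C.1 Basic bounds

**Lemma 6.** *The following hold for $t\le\tau$.*

- *(a) $u_t\rho_t\le1/\beta_t\le2\rho_t$ and $\beta_{t+1}^2\le2\beta_t^2$. Also, $\sum_{j\le T}\rho_j/\beta_j\le2\ln T$.*
- *(b) For active pairs, $\rho_t=1/(\beta_tu_t)$. For inactive pairs, $\sqrt{\pi_t}\le8M\rho_t$.*
- *(c) $0\le g_{t,k}\le\Lambda_k$ and $0\le B_{t,k}\le\alpha^2\Lambda_k+6$.*
- *(d) $|y_t|\le3\Lambda(1+X_t)$ and $\sum_a\sqrt{\pi_t(a|s)}\,|y_t(s,a)|\le\beta_t(s)/10$.*

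*Proof.* (a) The first claims follow from (9), $u_t\le2$ and $\beta_t\ge M^2$. For the sum, use $\rho_j/\beta_j\le2\ln(\beta_{j+1}/\beta_j)$ and $\beta_{T+1}/\beta_1\le1+T/M^3\le T$.

(b) For an active pair, $\beta u\ge\mu\ge2M$. For an inactive pair, either $\rho=1/M$, or $\sqrt\pi=\mu\rho\le8M\rho$ by (5).

(c) Use backward induction in (10), with $b\le4$, $\zeta\in[0,1]$ and $300\rho\xi\le1$. The bound on $B_{t,k+1}$ gives $g_{t,k}\le\alpha^2\Lambda_{k+1}+10=\Lambda_k$. This in turn gives the bound on $B_{t,k}$.

(d) We have $|\widehat\ell|\le1+X$ and, by (c), $|\widehat g|\le2\Lambda(1+X)$. At each state, at most one action has $X\ne0$. For that action, $\sqrt\pi X/\beta=1/\mu\le1/(2M)$. Hence

$$\frac1\beta\sum_a\sqrt\pi\,|y|\le3\Lambda\Big(\frac{\sqrt{|A|}}{M^2}+\frac1{2M}\Big)\le\frac1{10}.\qquad\blacksquare$$

By part (d), Lemma 2 applies to every update with $t\le\tau$.

### C.2 Bounding the regret by the bonus

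The tables $b_t,\zeta_t,\rho_t,\xi_t$ are fixed before episode $t$. For $s\in S_k$, let $\bar B_t(s)$ be the mean of $B_{t,k}$ on a trajectory that starts at $s$ and follows $\pi_t$ and $P$. Let $G_t(s,a)$ be the mean of $g_{t,k}$ when the trajectory starts at $(s,a)$. Then $\bar B_t(s_L)=0$, $G_t\in[0,\Lambda_k]$, and

$$G_t(s,a)=b_t(s,a)+\sum_{s'}P(s'|s,a)\bar B_t(s'),\tag{15}$$

$$\bar B_t(s)=300\rho_t\xi_t+\sum_a\pi_t(a|s)\Big[\alpha^2\big(G_t+\zeta_t(\Lambda_k-G_t)\big)+b_t+\mathbb I[\zeta_t>0]\Big](s,a).\tag{16}$$

**Lemma 7.** *For $t\le\tau$ and every pair $(s,a)$ with $s\in S_k$,*

$$\mathbf E_t\widehat g\ge G,\qquad\mathbf E_t\Big[\widehat g+\frac{12\sqrt\pi}{\beta}\widehat g^{\,2}\Big]\le\alpha^2\big(G+\zeta(\Lambda_k-G)\big)+\mathbb I[\zeta>0].$$

*Proof.* For an inactive pair, $\zeta=1$ and $\widehat g=\alpha\Lambda_k$. Both claims follow from $G\le\Lambda_k$ and $\beta\ge96\Lambda^2$.

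For an active pair, let $w=p/u\in[1-\epsilon,1]$. The Markov property gives

$$\mathbf E_t\widehat g=\alpha\big(wG+(1-w)m\big).$$

Since $m\in\{0,\Lambda_k\}$, the variable $g_{t,k}-m$ has constant sign and absolute value at most $\Lambda$. Therefore $\mathbf E_t[X^2(g_{t,k}-m)^2]\le\Lambda|G-m|/(u\pi)$. Using $\widehat g^{\,2}\le8m^2+8X^2(g_{t,k}-m)^2$, we obtain

$$\frac{12\sqrt\pi}\beta\,\mathbf E_t\widehat g^{\,2}\le\frac{96m^2}\beta+\frac{96\Lambda}\mu|G-m|\le\mathbb I[\zeta>0]+\frac M\mu|G-m|.$$

If $\zeta=0$, then $m=0$ and $\epsilon+M/\mu\le1/(2L)$. The first claim follows from $\alpha w\ge(1+\frac1L)(1-\frac1{2L})\ge1$. The second follows from $\alpha+1/(2L)\le\alpha^2$.

If $\zeta>0$, then $m=\Lambda_k$, and so

$$G\le\mathbf E_t\widehat g\le\alpha\big(G+\epsilon(\Lambda_k-G)\big).$$

Add the second-moment bound and use $\zeta=\epsilon+M/\mu$. ∎

**Lemma 8.** $\displaystyle\mathrm{Reg}_T\le1+2LM^2\sqrt{|A|}+\mathbf E\sum_{t\le\tau}B_{t,0}$.

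*Proof.* Fix a deterministic policy $\bar\pi$ and a state $s$ with $q^{\bar\pi}(s)>0$. Let $a^*=\bar\pi(s)$. We apply Lemma 3 with $n=\tau$ and bound its terms.

*Penalty.* Lemmas 2 and 6(a) give $\pi_{t+1}\le(\beta_{t+1}/\beta_t)^2\pi_t'\le4\pi_t$. Hence $h(\pi_{t+1})\le4\xi_t$.

*Stability.* Let $a^\circ$ maximize $\pi_t(\cdot|s)$. Lemma 2 with $\kappa=\widehat\ell_t(a^\circ)$ gives

$$\langle\pi_t-\pi'_t,y_t\rangle\le\frac{12}\beta\sum_{a\ne a^\circ}\pi(a)^{3/2}\big(\widehat\ell(a)-\widehat\ell(a^\circ)\big)^2+\frac{12}\beta\sum_a\pi(a)^{3/2}\,\widehat g(a)^2.$$

For an active pair, $\mathbf E_tX^2\le1/(u\pi)=\beta\rho/\pi$. For an inactive pair, $X=0$. So for every action,

$$\frac1\beta\,\mathbf E_t\widehat\ell(a)^2\le\frac2\beta+\frac{2\rho}{\pi(a)}\le\frac{6\rho}{\pi(a)}.$$

As $\pi(a^\circ)\ge\pi(a)$, it follows that

$$\frac1\beta\,\mathbf E_t\big(\widehat\ell(a)-\widehat\ell(a^\circ)\big)^2\le\frac{24\rho}{\pi(a)}.$$

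The first sum in the stability bound thus has conditional mean at most $288\rho_t\xi_t$.

*Local regret.* In Lemma 3, move the terms $\langle\pi_t,\widehat g_t\rangle-\widehat g_t(a^*)$ to the right side and take expectations. Since $288+4\le300$, Lemma 7 and (16) give

$$\mathbf E\sum_{t\le\tau}\big(\langle\pi_t,\widehat\ell_t\rangle-\widehat\ell_t(a^*)\big)\le2M^2\sqrt{|A|}+\mathbf E\sum_{t\le\tau}\big(\bar B_t(s)-\langle\pi_t,b_t\rangle-G_t(s,a^*)\big).$$

By Lemma 1, replacing $\widehat\ell_t$ with $J_t$ on the left costs at most $\mathbf E\sum_{t\le\tau}(\langle\pi_t,b_t\rangle+b_t(a^*))$. Also, $\langle\pi_t,J_t\rangle-J_t(a^*)=V_t(s)-Q_t(s,a^*)$. With (15), this yields

$$\mathbf E\sum_{t\le\tau}\big(V_t(s)-Q_t(s,a^*)\big)\le2M^2\sqrt{|A|}+\mathbf E\sum_{t\le\tau}\Big(\bar B_t(s)-\sum_{s'}P(s'|s,a^*)\bar B_t(s')\Big).$$

Multiply by $q^{\bar\pi}(s)$ and sum over $s$. By (1), the left side becomes the regret over episodes $t\le\tau$. The weights sum to $L$, and the bonus terms telescope across layers to $\bar B_t(s_0)=\mathbf E_tB_{t,0}$. By Lemma 4, the episodes after $\tau$ contribute at most $1$. ∎

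### C.3 Bounding the bonus

**Lemma 9.** *The number $N$ of epochs that meet $\{1,\dots,\tau\}$ satisfies $\mathbf EN\lesssim LR+|S|^2|A|\ln T$.*

*Proof.* Each edge estimate is updated at most $\log_2T$ times. Therefore

$$N\le1+|S|^2|A|\log_2T+\frac1{\ln2}\sum_{t\le\tau}\delta_t.$$

Apply Lemma 2 with $\kappa=y_t(a^\circ)$, where $a^\circ$ maximizes $\pi_t(\cdot|s)$, and use its last claim for the change of $\beta$. The contribution of state $s$ to $\delta_t$ is then at most

$$\frac6\beta\sum_{a\ne a^\circ}\sqrt{\pi(a)}\,|y(a)-y(a^\circ)|+\big(1+2\sqrt{|A|}\big)\frac\rho\beta.$$

Lemma 6(d) and $\mathbf E_tX\le1$ give $\mathbf E_t|y(a)|\le6\Lambda$. So the first term has conditional mean at most $72\Lambda\xi/\beta$. The sum of the second term over $t$ is bounded by Lemma 6(a). ∎

**Lemma 10.** $\displaystyle\mathbf E\sum_{t\le\tau}B_{t,0}\lesssim R+\Gamma$.

*Proof.* At most $|S|^2|A|K$ episodes traverse an unknown edge. By Lemma 6(c), they contribute $O(L^3|S|^2|A|\ln\iota)=O(\Gamma)$.

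In every other episode, all visits are clean. Since $\mathbb I[\zeta>0]\le2L\zeta$, recursion (10) gives

$$B_{t,k}\le\alpha^2B_{t,k+1}+5b_t+(4\Lambda+2L)\zeta_t+300\rho_t\xi_t.$$

Unrolling this, with $\alpha^{2L}\le8$, we obtain

$$\mathbf E\sum_{t\le\tau}B_{t,0}\lesssim\Gamma+\mathbf E\sum_{t\le\tau}\sum_{s,a}I_t(s,a)\big(\rho_t\xi_t+L\zeta_t+b_t\big).$$

*The term $\rho\xi$.* Since $p\rho\le1/\beta$, it contributes at most $R$.

*The term $L\zeta$.* We claim that

$$\zeta\le4\Big(\epsilon-\frac1{8L}\Big)_++\frac{64LM^2\rho^2}\pi.\tag{17}$$

For inactive pairs, this follows from Lemma 6(b). For an active pair with $\zeta>0$, there are two cases.

- If $\epsilon\ge M/\mu$, then $\epsilon>1/(4L)$. Hence $\zeta\le2\epsilon\le4(\epsilon-\frac1{8L})$.
- Otherwise $M/\mu>1/(4L)$. Hence $\zeta\le2M/\mu\le8L(M/\mu)^2=8LM^2\rho^2/\pi$.

This proves (17). Now use $\mathbf E_tI_t=p\pi$, Lemma 5, the bound $p\rho^2\le\rho/\beta$ and Lemma 6(a). The contribution of $L\zeta$ is

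$$O\big(L^3|S|^2|A|\ln\iota+L^2M^2|S||A|\ln T\big).$$

This is $O(\Gamma)$, because $M^2\lesssim L^2+|A|$ and $L\le|S|$.

*The term $b$.* Let $x=1/(L|S||A|)$. By (7),

$$b\le\zeta+8(\epsilon-x)_++8x\sigma.$$

The first summand was treated above. By Lemma 5, the second contributes $O(\Gamma)$. For the third, $I_t\sigma_t=1$ occurs at most once per pair and epoch. So by Lemma 9 it contributes at most

$$8x|S||A|\,\mathbf EN=\frac8L\,\mathbf EN\lesssim R+\Gamma.\qquad\blacksquare$$

Since $LM^2\sqrt{|A|}\lesssim\Gamma$, Lemmas 8 and 10 give

$$\mathrm{Reg}_T\lesssim R+\Gamma.\tag{18}$$

To bound $R$, let $\tilde u_t=1/(\beta_t\rho_t)=\max\{u_t,M/\beta_t\}$. When the second entry is the maximum, $\rho_t=1/M$. Hence (4) gives, for $t\le\tau$,

$$\tilde u_t(s)\le2q_t(s)+M^2\frac{\rho_t(s)}{\beta_t(s)}.\tag{19}$$

### C.4 Adversarial regret guarantee

We have $\beta_{t+1}^2\ge\beta_t^2+2/\tilde u_t$. Lemma 6(a) and the Cauchy–Schwarz inequality then give

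$$\beta_t^2\ge\frac{\beta_{t+1}^2}2\ge\sum_{j\le t}\frac1{\tilde u_j}\ge\frac{t^2}{\sum_{j\le t}\tilde u_j}.$$

Apply Cauchy–Schwarz over states, followed by (19), $\sum_sq_j(s)=L$ and Lemma 6(a). For $t\le\tau$,

$$\sum_s\frac{\xi_t(s)}{\beta_t(s)}\le\frac{\sqrt{|S||A|}}t\sqrt{\sum_{j\le t}\sum_s\tilde u_j(s)}\le\frac{\sqrt{|S||A|}}t\sqrt{2Lt+2|S|M^2\ln T}.$$

Summing over $t$ yields

$$R\le2\sqrt{2L|S||A|T}+|S|M\sqrt{2|A|\ln T}\,(1+\ln T).$$

The last term is at most $|S|^2M^2|A|\ln T+(1+\ln T)^2$, which is $O(\Gamma+\sqrt T)$. Together with (18), this proves (12).

### C.5 Stochastic regret guarantee

By (19),

$$\frac1{\beta_t}=\sqrt{\frac{\tilde u_t\rho_t}{\beta_t}}\le\sqrt{2q_t(s)\frac{\rho_t}{\beta_t}}+M\frac{\rho_t}{\beta_t}.$$

Cauchy–Schwarz over time and Lemma 6(a) give, for every pair,

$$\sum_{t\le\tau}\frac{\sqrt{\pi_t(a|s)}}{\beta_t(s)}\le2\sqrt{\ln T\sum_{t=1}^Tq_t(s,a)}+2M\ln T.$$

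For any deterministic $\pi^*$, we have $\xi_t(s)\le\sum_{a\ne\pi^*(s)}\sqrt{\pi_t(a|s)}$. Sum the last display over these pairs and apply Jensen's inequality. Since $M|S||A|\ln T\lesssim\Gamma$, inequality (18) gives (13).

Finally, assume (2). By Cauchy–Schwarz, the sum in (13) is at most

$$\sqrt{U\cdot\mathbf E\sum_{t=1}^T\sum_s\sum_{a\ne\pi^*(s)}\Delta(s,a)q_t(s,a)}\le\sqrt{U(\mathrm{Reg}_T+C)}.$$

If $\mathrm{Reg}_T\le0$, then (14) is trivial. Otherwise, for an absolute constant $c$,

$$\mathrm{Reg}_T\le c\sqrt{U\,\mathrm{Reg}_T}+c\sqrt{UC}+c\Gamma\le\tfrac12\mathrm{Reg}_T+\tfrac{c^2}2U+c\sqrt{UC}+c\Gamma.$$

Rearranging gives (14), which finishes the proof of Theorem 1. ∎
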